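# Error Propagation in Approximate Modified Policy Iteration through Separation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard error propagation bound for approximate modified policy iteration (AMPI) discounts an error made $i$ iterations ago by $\gamma^i$, whatever the MDP and the rollout length $m$. For the same algorithm and under the same assumptions, we show that $\gamma^i$ can be replaced in the $L_p$ bound by $\kappa_i^{1-1/p}\gamma^{i/p}$. The number $\kappa_i\in[\gamma^{mi},\gamma^i]$ measures how long it takes to distinguish other policies from the optimal one by observing the states. For $p>1$, one of the two factors $1/(1-\gamma)$ then becomes, up to a constant, $1/(1-\gamma^m)$ plus the discounted Hellinger influence of the actions along optimal trajectories. For every $m$, the asymptotic max-norm bound is attained exactly on a family of MDPs. For problems discretized with time step $\delta$ and rollouts of fixed duration, the amplification of evaluation errors falls from $\delta^{-2}$ to $\delta^{-1/2}$ for drift-controlled diffusions, and to a constant for jump processes. Under an action-gap condition, small errors give a loss that depends on the horizon only through $1/(1-\gamma^m)$.

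## 1. Introduction

Modified policy iteration (MPI; Puterman & Shin, 1978) solves a Markov decision process (MDP) by repeating two steps:

$$\pi_{k+1}=\mathcal G\,v_k\quad\text{(greedy step)},\qquad v_{k+1}=(T_{\pi_{k+1}})^m v_k\quad\text{(evaluation step)}.$$

The choices $m=1$ and $m=\infty$ give value iteration and policy iteration. Scherrer et al. (2012, Thm. 1) bounded the $L_p$-norm of the loss when both steps are inexact. With evaluation errors of size $\epsilon$ and greedy errors of size $\epsilon'$, the max-norm limit of their bound is

$$\limsup_{k\to\infty}\|v_*-v_{\pi_k}\|_\infty\le\frac{2\gamma\epsilon+\epsilon'}{(1-\gamma)^2}.\tag{1}$$

This bound does not involve $m$, and its factor on $\epsilon$ is attained on a worst-case MDP for every $m$ (Lesner & Scherrer, 2013). Later reductions of the horizon factor have therefore mostly come from changing the algorithm.

In this paper, we keep the algorithm (Sec. 3) and strengthen the bound. The existing analysis credits each iteration with one step of progress along an optimal trajectory. We show that it can be credited with up to $m$ steps, until a likelihood ratio test separates the current policy from the optimal one. The resulting $L_p$ bound (Sec. 4) needs no further assumption and is never worse than that of Scherrer et al. It shows how $m$ affects both the error amplification and the convergence rate. In Sec. 5, we show that the gain is polynomial in the horizon for problems with a small time step and for problems with action gaps.

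## 2. Background

The MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ has a standard Borel state space, finitely many actions, bounded rewards, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Policies are deterministic and measurable, and all value and error functions are bounded and measurable.

A policy $\pi$ has kernel $P_\pi$, Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, and value $v_\pi$. We use $P_a$ and $T_a$ for a constant action $a$. We fix an optimal policy $\pi_*$, with value $v_*$ and kernel $P_*$. The case $m=\infty$ is included throughout, with $\gamma^\infty=0$ and $(T_\pi)^\infty v=v_\pi$.

For a distribution $\mu$, let $\|f\|_{p,\mu}=(\mu|f|^p)^{1/p}$. Given a second distribution $\rho$, we use the concentrability coefficients of Scherrer et al. (2012), which extend those of Munos (2007) and Farahmand et al. (2010):

$$c_q(j)=\sup_{\pi_1,\dots,\pi_j}\left\|\frac{d(\rho P_{\pi_1}\cdots P_{\pi_j})}{d\mu}\right\|_{q,\mu}.$$

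Finally, let $\bar Pf=\gamma\max_aP_af$. This operator is monotone, and $\bar P^jf=\gamma^jP_{\pi_1}\cdots P_{\pi_j}f$ for policies that attain the successive maxima. Hence, for $f\ge0$ and $1/q+1/q'=1$, Hölder's inequality gives

$$\rho\bar P^jf\le\gamma^jc_q(j)\|f\|_{q',\mu}.\tag{2}$$

## 3. Approximate MPI Algorithms

We work in the abstract model of Scherrer et al. (2012). A run of AMPI starts from any $v_0$ and satisfies, for $k\ge1$,

$$T_{\pi}v_{k-1}\le T_{\pi_k}v_{k-1}+\epsilon'_k\ \text{ for all }\pi,\qquad v_k=(T_{\pi_k})^mv_{k-1}+\epsilon_k.\tag{3}$$

The function $\epsilon'_k\ge0$ is the greedy error and $\epsilon_k$ is the evaluation error. Their three implementations fit this model as follows.

**AMPI-V** fits $v_k$ to rollouts of length $m$ and estimates greedy actions from samples. It satisfies (3) directly.

**AMPI-Q** fits an action-value function $Q_k$ with some error $\epsilon^Q_k$. Put $v_k=(T_{\pi_k})^{m-1}Q_{k-1}(\cdot,\pi_k(\cdot))$, so that $Q_k(\cdot,a)=T_av_k+\epsilon_k^Q(\cdot,a)$. Then (3) holds for $k\ge2$, with $\epsilon_k=(\gamma P_{\pi_k})^{m-1}\epsilon^Q_{k-1}(\cdot,\pi_k(\cdot))$ and $\epsilon'_k=2\max_a|\epsilon^Q_{k-1}(\cdot,a)|$.

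**CBMPI** trains a classifier $\pi_{k+1}$ to be greedy with respect to $\hat v_k=(T_{\pi_k})^mv_{k-1}$. With $\hat v_0=v_0$ and $\epsilon_0=0$, the sequence $(\hat v_k,\pi_k)$ satisfies (3) with evaluation errors $(\gamma P_{\pi_k})^m\epsilon_{k-1}$. Here $\epsilon_1'$ is the greedy error of the initial policy.

## 4. Error Propagation

Our goal is to bound the loss $l_k=v_*-v_{\pi_k}$. As in Scherrer et al. (2012), we write $l_k=d_k+s_k$ and track a Bellman residual $b_k$:

$$d_k=v_*-(T_{\pi_k})^mv_{k-1},\qquad s_k=(T_{\pi_k})^mv_{k-1}-v_{\pi_k},\qquad b_k=v_k-T_{\pi_{k+1}}v_k.$$

We also set $e_k=v_*-v_k$ and $d_0=e_0$. Thus $e_k=d_k-\epsilon_k$ for $k\ge1$.

The new ingredient is a stopping time. Let $\xi_\pi(s,\cdot)$ be a jointly measurable density, with respect to $P_*(\cdot|s)$, of the absolutely continuous part of $P_\pi(\cdot|s)$. Singular parts are allowed.

**Definition 1.** Let $X_0=s,X_1,\dots$ be a trajectory of $\pi_*$, and let $U$ be an independent uniform variable on $(0,1)$. The likelihood ratio and the *separation time* of a policy $\pi$ are

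$$Z_t=\prod_{u<t}\xi_\pi(X_u,X_{u+1}),\qquad \tau=\min\big\{m,\ \inf\{t\ge1:Z_t<U\}\big\}.$$

We define the kernels

$$K_\pi f(s)=\mathbb E_s\big[\gamma^\tau f(X_\tau)\big],\qquad A_\pi f(s)=\mathbb E_s\sum_{t<\tau}\gamma^tf(X_t),\qquad D_\pi=\sum_{t<m}(\gamma P_\pi)^t-A_\pi,$$

and the numbers $\kappa_0=1$ and $\kappa_i=\sup_{\pi_1,\dots,\pi_i}\|K_{\pi_1}\cdots K_{\pi_i}1\|_\infty$.

Since $1\le\tau\le m$, we have $\gamma^{mi}\le\kappa_i\le\gamma^i$. We abbreviate $P_{\pi_k},K_{\pi_k},A_{\pi_k},D_{\pi_k}$ to $P_k,K_k,A_k,D_k$, and put $M_k=(\gamma P_k)^m$.

**Lemma 1** (Proof in Appendix A)**.** *For every $\pi$, the kernel $D_\pi$ is non-negative, $A_\pi\ge I$, and*

$$A_\pi(I-\gamma P_*)=I-K_\pi,\qquad D_\pi1=H(K_\pi1-\gamma^m).\tag{4}$$

*Moreover, for $k\ge1$,*

$$\begin{aligned}b_k&\le M_kb_{k-1}+(I-\gamma P_k)\epsilon_k+\epsilon'_{k+1},\\ d_k&\le K_ke_{k-1}+A_k\epsilon'_k+D_kb_{k-1},\\ s_k&=(I-\gamma P_k)^{-1}M_kb_{k-1}.\end{aligned}$$

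The relations for $b_k$ and $s_k$ are those of Scherrer et al. (2012, Lemma 1). Their relation for $d_k$ is what ours becomes if $\tau$ is replaced by $1$. To unroll the three relations, we need a class of kernels whose mass is governed by $\kappa_i$ and whose densities are still controlled by $c_q$.

**Definition 2.** Fix a run and an iteration $k$. Let $G_0=I$ and $G_i=K_kK_{k-1}\cdots K_{k-i+1}$ for $1\le i\le k$. The symbol $\Theta_i$ stands for any non-negative kernel, possibly different at each occurrence, such that

1. $\Theta_i1=H\,G_i1$;
2. $\Theta_if\le\sum_{j\ge i}\bar P^jf$ for all bounded $f\ge0$.

**Lemma 2** (Proof in Appendix B)**.** *Every run of (3) satisfies*

$$l_k\le2\sum_{i=1}^{k-1}\Theta_i|\epsilon_{k-i}|+\sum_{i=0}^{k-1}\Theta_i\epsilon'_{k-i}+2\Theta_k|d_0|.$$

*The same bound holds with $b_0$ in place of $d_0$.*

Taking norms gives our main result.

**Theorem 1** (Proof in Appendix D)**.** *Let $\rho$ and $\mu$ be distributions, $1\le p<\infty$, and $1/q+1/q'=1$. Define*

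$$w_{i,n}=\kappa_i^{1-1/p}\Big((1-\gamma)\sum_{j\ge i}\gamma^jc_q(j+n)\Big)^{1/p}.$$

*For every $m$ and $k$, every run of (3) satisfies*

$$\|l_k\|_{p,\rho}\le\frac{2}{1-\gamma}\sum_{i=1}^{k-1}w_{i,0}\|\epsilon_{k-i}\|_{pq',\mu}+\frac1{1-\gamma}\sum_{i=0}^{k-1}w_{i,0}\|\epsilon'_{k-i}\|_{pq',\mu}+\frac{2w_{k,0}}{1-\gamma}\,r_0,\tag{5}$$

*where $r_0=\min(\|d_0\|_{pq',\mu},\|b_0\|_{pq',\mu})$. For CBMPI, the first sum is replaced by $\gamma^m\sum_{i=1}^{k-2}w_{i,m}\|\epsilon_{k-i-1}\|_{pq',\mu}$. Both bounds also hold in max-norm, with $w_{i,n}=\kappa_i$.*

**Remark 1.** Replacing $\kappa_i$ by its upper bound $\gamma^i$ in (5) gives the AMPI bound in Thm. 3 of Scherrer et al. (2012). Jensen's inequality over $i$ then gives the AMPI bound in their Thm. 1. The later extension to regularized MDPs has the same weights $\gamma^i$ (Geist et al., 2019, Cor. 1).

For $m=1$ or $p=1$, our weights equal theirs. To see when they are smaller, consider the action variation (Jiang et al., 2016)

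$$\alpha=\sup_{s,a,a'}\|P(\cdot|s,a)-P(\cdot|s,a')\|_1\in[0,2].$$

For $m\ge2$, we have $\mathbb P_s(\tau=1)=1-\mathbb E_s\min(1,Z_1)\le\alpha/2$, so

$$\kappa_i\le\gamma^i\big(1-(1-\gamma)(1-\alpha/2)\big)^i.$$

Thus every finite weight with $i\ge1$ is strictly smaller as soon as $m\ge2$, $p>1$ and $\alpha<2$.

We next bound $\kappa_i$ by a finer quantity that can be read from the MDP. Define the Hellinger influence of the actions at a state, its discounted sum along optimal trajectories, and the *decision horizon* $N$:

$$h(s)=\max_a\int\Big(\sqrt{dP(\cdot|s,a)}-\sqrt{dP_*(\cdot|s)}\Big)^2,\qquad J=(I-\gamma P_*)^{-1}h,\qquad N=\frac1{1-\gamma^m}+\|J\|_\infty.$$

We always have $1\le N\le3H$. In a deterministic MDP, $J/2$ is the discounted number of branching states on the optimal path.

**Lemma 3** (Proof in Appendix C)**.** *We have $\sum_{i=0}^{k-1}G_i1\le6\big(J+\frac1{1-\gamma^m}\big)$ and $\kappa_i\le2e^{-i/(12N)}$.*

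**Theorem 2** (Proof in Appendix D)**.** *In the setting of Thm. 1, let $p>1$, $p'=p/(p-1)$ and $\mathcal C_q=(1-\gamma)\sum_{j\ge0}\gamma^jc_q(j)$. If $\|\epsilon_j\|_{pq',\mu}\le\epsilon$ and $\|\epsilon'_j\|_{pq',\mu}\le\epsilon'$ for all $j$, then*

$$\|l_k\|_{p,\rho}\le\frac{\mathcal C_q^{1/p}}{1-\gamma}\Big(26\,p'N\,(2\epsilon+\epsilon')+4e^{-k/(12p'N)}\,r_0\Big).\tag{6}$$

*If $\epsilon$ and $\epsilon'$ bound the errors in max-norm, then at every state $s$,*

$$l_k(s)\le\frac{6}{1-\gamma}\Big(J(s)+\frac1{1-\gamma^m}\Big)(2\epsilon+\epsilon')+\frac{4e^{-k/(12N)}}{1-\gamma}\|d_0\|_\infty.\tag{7}$$

**Remark 2.** A linear dependence on $H$ is known for algorithms other than (3). These use non-stationary policies (Scherrer & Lesner, 2012; Lesner & Scherrer, 2013), KL regularization (Vieillard et al., 2020, for $m=1$), or minimax Bellman error objectives (Xie & Jiang, 2020). They need no condition on $N$. Thm. 2 shows that plain AMPI, returning its last deterministic policy, already has a linear dependence when $N$ is bounded. A bounded $N$ requires long rollouts. For $m=1$, sampling noise alone can produce the quadratic factor (Xi & Xie, 2026).

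**Remark 3.** For exact MPI with a monotone initialization, Puterman (1994, Thm. 6.5.6) gives the per-iteration rate $\gamma^m+\frac{\gamma-\gamma^m}{1-\gamma}\|P_k-P_*\|$. This improves on $\gamma$ only if $\|P_k-P_*\|<1-\gamma$, whereas Remark 1 only needs $\alpha<2$.

Bellman operators built from stopping times go back to Wessels (1977). Traces cut by likelihood ratios are used in off-policy evaluation (Munos et al., 2016; Yu et al., 2018). In those works the device defines an algorithm. Here it appears only in the analysis, and the ratios are those of state transitions.

**Remark 4.** The finite-sample analysis of CBMPI uses $p=1$. If the errors are also bounded in max-norm, the gain survives up to a logarithm. Indeed, suppose that $\|f_i\|_{q',\mu}\le\epsilon$ and $\|f_i\|_\infty\le B$. Definition 2, Eq. (2) and Lemma 3 give

$$\sum_i\rho\,\Theta_i|f_i|\le H\sum_{i\ge0}\min\big\{\mathcal C_q\epsilon,\ 2Be^{-i/(12N)}\big\}\le13\,NH\,\mathcal C_q\,\epsilon\Big(1+\log_+\frac{2B}{\mathcal C_q\epsilon}\Big).$$

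We end this section with sharpness. In max-norm, Thm. 1 gives

$$\limsup_{k\to\infty}\|l_k\|_\infty\le\frac1{1-\gamma}\Big(\epsilon'+(2\epsilon+\epsilon')\sum_{i\ge1}\kappa_i\Big).\tag{8}$$

This bound is attained, with both errors present, along a scale of MDPs that starts at the classical worst case.

**Proposition 1** (Proof in Appendix E)**.** *Fix $\gamma$, $m$, $\epsilon,\epsilon'\ge0$, and an integer $1\le n\le m$. There is a deterministic MDP with $2n$ states and two actions in which $\kappa_i=\gamma^{1+n(i-1)}$ for $i\ge1$. On this MDP, some run with max-norm errors at most $\epsilon$ and $\epsilon'$ has $\|l_k\|_\infty$ equal to the right-hand side of (8) for every $k\ge1$.*

In this MDP, $N\le3/(1-\gamma^n)$, so the error term of (7) is attained within a factor $18/\gamma$. The construction is a cyclic variant, with corridors added, of the examples of Bertsekas & Tsitsiklis (1996, Ex. 6.4) and Lesner & Scherrer (2013).

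## 5. Analysis of Two Classes of MDPs

In this section, $\epsilon$ and $\epsilon'$ bound the errors in max-norm.

### 5.1. Small Time Steps

If a single action has little effect on the next state, evaluation errors also have little effect on the greedy step. The two gains multiply.

**Corollary 1.** *Every run of (3) satisfies*

$$\limsup_{k\to\infty}\|l_k\|_\infty\le\frac{6N}{1-\gamma}\Big(\epsilon'+\frac{\gamma\alpha\,\epsilon}{1-\gamma^m}\Big).$$

*Proof.* Let $u_0=v_0$ and $u_k=(T_{\pi_k})^mu_{k-1}$. Then $v_k-u_k=M_k(v_{k-1}-u_{k-1})+\epsilon_k$, so $\|v_k-u_k\|_\infty\le\epsilon/(1-\gamma^m)$. For any $\pi$,

$$T_\pi u_{k-1}-T_{\pi_k}u_{k-1}\le\epsilon'+\gamma(P_\pi-P_k)(u_{k-1}-v_{k-1})\le\epsilon'+\frac{\gamma\alpha\epsilon}{1-\gamma^m}.$$

Hence $(u_k,\pi_k)$ is a run with this greedy error and no evaluation error. Apply (7). ∎

Consider now a continuous-time problem discretized with step $\delta$, so that $\gamma=1-\delta$. Let the rollouts have a fixed duration, $m\ge t_0/\delta$. Then $1/(1-\gamma^m)\le1+1/t_0$.

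**Drift-controlled diffusions.** The next state is $s+\delta f(s,a)+\sqrt\delta\,\Sigma(s)\,\mathcal N(0,I)$, where $\Sigma(s)$ is invertible and $|\Sigma(s)^{-1}(f(s,a)-f(s,a'))|\le L$. The squared Hellinger distance between two actions is at most $2(1-e^{-\delta L^2/8})\le\delta L^2/4$. Hence $\|J\|_\infty\le L^2/4$, and $\alpha\le L\sqrt\delta$ by the Cauchy–Schwarz inequality.

**Jump processes.** Under every action, the state stays unchanged with probability at least $1-L\delta$, as in a controlled queueing network with bounded rates. Then $h\le\alpha\le2L\delta$ and $\|J\|_\infty\le2L$.

In both cases, $N$ is bounded independently of $\delta$. Corollary 1 and Eq. (7) give the following orders. All constants, including $c>0$, depend only on $L$ and $t_0$.

| | factor on $\epsilon$ | factor on $\epsilon'$ | decay of the initial term |
|---|---|---|---|
| Scherrer et al. (2012) | $\delta^{-2}$ | $\delta^{-2}$ | $(1-\delta)^k$ |
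| this paper, diffusions | $\delta^{-1/2}$ | $\delta^{-1}$ | $e^{-ck}$ |
| this paper, jump processes | $1$ | $\delta^{-1}$ | $e^{-ck}$ |

**Remark 5.** The new factors on $\epsilon$ are also below the factor $\delta^{-1}$ in the guarantees cited in Remark 2. In $L_p$-norm, Eq. (6) gives $\mathcal C_q^{1/p}\delta^{-1}$ for both errors.

For finite-horizon diffusions in continuous time, Kerimkulov et al. (2020) proved exponential convergence and stability of policy iteration; see also Miao (2026). The bounds above cover partial evaluation and an infinite horizon. They do not depend on the dimension, and they require no continuity of the coefficients and no mixing.

### 5.2. Action Gaps

Separation is also slow when actions are influential but $\pi_k$ rarely disagrees with $\pi_*$. Let $\Delta(s)=\min_{a\ne\pi_*(s)}(v_*-T_av_*)(s)$. We say that a distribution $\nu$ has *margin* $(\sigma,\zeta)$ if $\nu(\Delta\le t)\le(t/\sigma)^\zeta$ for all $t>0$.

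**Theorem 3** (Proof in Appendix F)**.** *Suppose that every $P(\cdot|s,a)$ has margin $(\sigma,\zeta)$ with $\zeta\ge1$, and that $(2\epsilon+\epsilon')/(1-\gamma)^2\le\sigma/16$. Let $y_0=\epsilon'+2\gamma\epsilon/(1-\gamma^m)$. Then, from any initialization, and for any $\rho$ with margin $(\sigma,\zeta)$,*

$$\limsup_{k\to\infty}\|l_k\|_\infty\le2y_0,\qquad\limsup_{k\to\infty}\|l_k\|_{1,\rho}\le\frac{(2y_0)^{1+\zeta}}{(1-\gamma)\,\sigma^\zeta}.$$

**Remark 6.** The exponent $1+\zeta$ is due to Farahmand (2011), who treated value iteration. Farahmand et al. (2015) obtained it for classification-based policy iteration by assuming a gap condition for every policy. Our condition concerns only $v_*$. It is stronger than that of Farahmand (2011), since it counts ties and applies to every one-step distribution.

A value error of order $H^2\epsilon$, inserted in the usual gap argument, gives a loss of order $H(H^2\epsilon)^{1+\zeta}$. Thm. 3 replaces $H^2\epsilon$ by $\epsilon/(1-\gamma^m)$.

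## 6. Summary and Extensions

We strengthened the error propagation bound of AMPI without changing the algorithm or its assumptions. Errors are forgotten at a rate set by the separation time, capped at $m$. As a result, one horizon factor is replaced by the decision horizon $N$. The gain is polynomial in the horizon for small time steps and under action gaps. There is no gain on the worst-case MDPs, where the earlier bound is exact.

Two questions remain open. We do not know whether the factor $p'$ in (6) and the logarithm in Remark 4 are necessary. We also do not know the weakest smallness condition under which Thm. 3 holds.

# Supplementary Material

## A. Proof of Lemma 1

**The kernels.** The event $\{\tau>t\}$ is contained in $\{U\le Z_t\}$. Also, $\xi_\pi(s,s')P_*(ds'|s)\le P_\pi(ds'|s)$. Therefore, for $f\ge0$,

$$\mathbb E_s[\mathbf 1\{\tau>t\}f(X_t)]\le\mathbb E_s[Z_tf(X_t)]\le P_\pi^tf(s).$$

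Multiplying by $\gamma^t$ and summing over $t<m$ shows that $D_\pi\ge0$. Since $\tau\ge1$, we have $A_\pi\ge I$.

For bounded $f$, we have along every trajectory

$$f(X_0)-\gamma^\tau f(X_\tau)=\sum_{t\ge0}\mathbf 1\{\tau>t\}\,\gamma^t\big(f(X_t)-\gamma f(X_{t+1})\big).$$

The event $\{\tau>t\}$ is determined by $U,X_0,\dots,X_t$. Taking expectations thus gives $I-K_\pi=A_\pi(I-\gamma P_*)$. In particular, $A_\pi1=H(1-K_\pi1)$, and so $D_\pi1=H(1-\gamma^m)-A_\pi1=H(K_\pi1-\gamma^m)$.

**Bounding $b_k$.** By (3),

$$b_k\le v_k-T_{\pi_k}v_k+\epsilon'_{k+1}=M_kb_{k-1}+(I-\gamma P_k)\epsilon_k+\epsilon'_{k+1}.$$

**Bounding $d_k$.** Taking $\pi=\pi_*$ in (3) gives

$$b_{k-1}\le v_{k-1}-T_{\pi_*}v_{k-1}+\epsilon'_k=-(I-\gamma P_*)e_{k-1}+\epsilon'_k.\tag{9}$$

Hence

$$d_k\overset{(a)}{=}e_{k-1}+A_kb_{k-1}+D_kb_{k-1}\overset{(b)}{\le}e_{k-1}-(I-K_k)e_{k-1}+A_k\epsilon'_k+D_kb_{k-1}.$$

**(a)** uses $v_{k-1}-(T_{\pi_k})^mv_{k-1}=\sum_{t<m}(\gamma P_k)^tb_{k-1}$.

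**(b)** applies the non-negative kernel $A_k$ to (9) and uses (4).

**Computing $s_k$.** We have $s_k=M_k(v_{k-1}-v_{\pi_k})$ and $v_{k-1}-v_{\pi_k}=(I-\gamma P_k)^{-1}b_{k-1}$. The two operators commute. ∎

## B. Proof of Lemma 2

Define non-negative kernels by

$$R_0=(I-\gamma P_k)^{-1},\qquad R_{i+1}=R_iM_{k-i}+G_iD_{k-i}\quad(0\le i<k).$$

For a policy $\pi$ and $n\in\{0,1,\dots,\infty\}$, let

$$\Theta_i^{\pi,n}=G_i\sum_{t<n}(\gamma P_\pi)^t+R_i(\gamma P_\pi)^n.$$

We first show that these kernels satisfy Definition 2.

**Property 1.** We claim that $R_i1=HG_i1$. This is clear for $i=0$. If it holds for $i$, then (4) gives

$$R_{i+1}1=\gamma^mHG_i1+HG_i(K_{k-i}1-\gamma^m)=HG_{i+1}1.$$

It follows that $\Theta_i^{\pi,n}1=\big(H(1-\gamma^n)+H\gamma^n\big)G_i1=HG_i1$.

**Property 2.** For bounded $f\ge0$, put $f_j=\bar P^jf$ and $f_\infty=0$. Note that $(\gamma P_\pi)^tf_j\le f_{j+t}$ for every $\pi$. It therefore suffices to prove, for all such $f$ and all $n$, that

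$$G_i\sum_{j<n}f_j+R_if_n\le\sum_{j\ge i}f_j.\tag{10}$$

For $i=0$, this follows from $R_0f_n\le\sum_{j\ge n}f_j$. For the induction step, let $F=\sum_{j<n}f_j$, and drop the index $k-i$ from $K,A,D,M$. Then

$$KF+Df_n\overset{(a)}{\le}F-Af_0+(A+D)f_n\overset{(b)}{\le}\sum_{1\le j<n+m}f_j.$$

**(a)** uses $KF=F-A(I-\gamma P_*)F$ and $(I-\gamma P_*)F\ge f_0-f_n$.

**(b)** uses $A\ge I$ and $(A+D)f_n=\sum_{t<m}(\gamma P_{k-i})^tf_n\le\sum_{t<m}f_{n+t}$.

Consequently,

$$G_{i+1}F+R_{i+1}f_n=G_i(KF+Df_n)+R_iMf_n\le G_i\sum_{1\le j<n+m}f_j+R_if_{n+m}.$$

Apply (10) at index $i$ to the function $f_1$, with $n+m-1$ in place of $n$. It bounds the right-hand side by $\sum_{j\ge i+1}f_j$, which completes the induction.

**Unrolling.** Let $Y_i=G_ie_{k-i}+R_ib_{k-i}$. Lemma 1 gives $l_k=d_k+s_k\le Y_1+A_k\epsilon'_k$. For $1\le i<k$ and $j=k-i$, Lemma 1 and $e_j=d_j-\epsilon_j$ give

$$Y_i\le Y_{i+1}+\big(\Theta_i^{\pi_j,0}-\Theta_i^{\pi_j,1}\big)\epsilon_j+G_iA_j\epsilon'_j+R_i\epsilon'_{j+1}.$$

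Definition 2 is preserved by averaging, so the term in $\epsilon_j$ is at most $2\Theta_i|\epsilon_j|$. We now sum over $i$. For $0\le i\le k-2$, the total coefficient of $\epsilon'_{k-i}$ is

$$G_iA_{k-i}+R_{i+1}=\Theta_i^{\pi_{k-i},m}.$$

The remaining terms are $Y=G_{k-1}A_1\epsilon'_1+G_kd_0+R_kb_0$.

**The initial terms.** Bounding $b_0$ by (9) gives

$$Y\le\Theta_{k-1}^{\pi_1,m}\epsilon'_1+\big(\Theta_k^{\pi_*,1}-\Theta_k^{\pi_*,0}\big)d_0.$$

Alternatively, (9) gives $d_0\le(I-\gamma P_*)^{-1}(\epsilon'_1-b_0)$. By (4), $A_1+K_1(I-\gamma P_*)^{-1}=(I-\gamma P_*)^{-1}$, so

$$Y\le\Theta_{k-1}^{\pi_*,\infty}\epsilon'_1+\big(\Theta_k^{\pi_*,0}-\Theta_k^{\pi_*,\infty}\big)b_0.$$

These two inequalities give the two forms of the lemma. ∎

## C. Proof of Lemma 3

Fix a policy $\pi$ and let $\phi(z)=(\max\{0,1-\sqrt z\})^2$. This function is non-increasing, takes values in $[0,1]$, and satisfies $\phi(1)=0$ and $\mathbb E\phi(U)=1/6$.

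Given $X_t=s$, the ratio $\xi=\xi_\pi(s,X_{t+1})$ satisfies $\mathbb E\xi\le1$ and $\mathbb E\sqrt\xi\ge1-h(s)/2$. For $z\le1$, it follows that

$$\mathbb E\phi(z\xi)\le\mathbb E(1-\sqrt{z\xi})^2\le(1-\sqrt z)^2+\sqrt z\,h(s)\le\phi(z)+h(s).$$

For $z>1$, the same final bound holds because $\phi(z\xi)\le\phi(\xi)$. Telescoping as in Appendix A gives

$$\mathbb E_s[\gamma^\tau\phi(Z_\tau)]=\mathbb E_s\sum_{t<\tau}\gamma^t\big(\gamma\phi(Z_{t+1})-\phi(Z_t)\big)\le A_\pi h(s)=(I-K_\pi)J(s),$$

where the last step is (4). Next, along every trajectory,

$$\phi(U)\le\gamma^\tau\phi(Z_\tau)+\frac{1-\gamma^\tau}{1-\gamma^m}.$$

Indeed, if $\tau=m$, the right-hand side is at least $1$. If $\tau<m$, then $Z_\tau<U$, and the right-hand side is at least $\gamma^\tau\phi(U)+1-\gamma^\tau\ge\phi(U)$.

Let $W=6\big(J+\frac1{1-\gamma^m}\big)$. Taking expectations in the last display gives

$$K_\pi W\le W-1\qquad\text{for every }\pi.$$

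Hence $G_i1\le G_iW-G_{i+1}W$, and summing over $i$ proves the first claim.

For the second claim, let $W'=W+6N$, so that $6N\le W'\le12N$. Then $K_\pi W'\le W'-1\le(1-\frac1{12N})W'$. Iterating gives $6N\kappa_i\le12N(1-\frac1{12N})^i$. ∎

## D. Proofs of Theorems 1 and 2

**Theorem 1.** For $f\ge0$, we have

$$\|\Theta_if\|_{p,\rho}^p\overset{(a)}{\le}(H\kappa_i)^{p-1}\rho\,\Theta_i(f^p)\overset{(b)}{\le}(H\kappa_i)^{p-1}\sum_{j\ge i}\gamma^jc_q(j)\,\|f\|^p_{pq',\mu}=\big(Hw_{i,0}\|f\|_{pq',\mu}\big)^p.$$

**(a)** is Jensen's inequality, together with $\Theta_i1\le H\kappa_i$.

**(b)** follows from Property 2 and Eq. (2).

Since $l_k\ge0$, Lemma 2 and the triangle inequality give (5).

For CBMPI, we apply Lemma 2 to the run $(\hat v_k,\pi_k)$. The kernel acting on $|\epsilon_{k-i-1}|$ is then $\Theta_iM_{k-i}$. Its mass is at most $\gamma^mH\kappa_i$, and it is dominated by $\sum_{j\ge i}\bar P^{j+m}$. The same computation gives the factor $\gamma^mHw_{i,m}$. The term $i=k-1$ vanishes because $\epsilon_0=0$, and the whole sum vanishes if $m=\infty$.

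The max-norm statements use only the bounds on the masses. ∎

**Theorem 2.** Lemma 3 gives $w_{i,0}\le2\,\mathcal C_q^{1/p}e^{-i/(12p'N)}$. Moreover,

$$\sum_{i\ge0}e^{-i/(12p'N)}\le1+12p'N\le13p'N.$$

Substituting in (5) proves (6). For (7), Lemma 2 and Property 1 give

$$l_k\le H(2\epsilon+\epsilon')\sum_{i<k}G_i1+2H\kappa_k\|d_0\|_\infty,$$

and we apply Lemma 3 to both terms. ∎

## E. Proof of Proposition 1

**The MDP.** The states form the ring $\mathbb Z/2n\mathbb Z$. Let

$$c=\epsilon'+\frac{\gamma(2\epsilon+\epsilon')}{1-\gamma^n}.$$

Action 1 moves from $s$ to $s+1$ with reward $c$. At the states $0$ and $n$, action 2 stays in place with reward $0$. Elsewhere, it moves to $s+1$ with reward $c-\epsilon'\ge0$. We take $\pi_*\equiv1$, so $v_*=Hc$.

A separation time ends either upon a departure from $\{0,n\}$ or after $m\ge n$ steps. In both cases it covers at least one such departure. Thus $i$ consecutive separation times last at least $1+n(i-1)$ steps. Equality holds from state $0$ for the policy $\pi\equiv2$. This gives the stated $\kappa_i$, and the right-hand side of (8) equals $Hc$.

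**The run.** Let $x_k=kn\bmod2n$, and let $B_k=\{x_k-n+1,\dots,x_k\}$ be the half ring that ends at $x_k$. The policy $\pi_k$ takes action 1 at $x_{k+1}$ and action 2 elsewhere. The error $\epsilon_k$ equals $-\epsilon$ on $B_k$ and $+\epsilon$ on $B_{k+1}$.

The policy $\pi_k$ stays at $x_k$ forever, and all rewards are non-negative, so $\|l_k\|_\infty=Hc$. It remains to check that these policies are $\epsilon'$-greedy. Put

$$R=(c-\epsilon')\sum_{t<n}\gamma^t=\gamma H(2\epsilon+\epsilon'),\qquad V=\frac{H\big((1+\gamma)\epsilon+\epsilon'\big)}{1-\gamma^m}.$$

Direct computation gives $(1-\gamma^m)V=R+\epsilon+\epsilon'$ and $\gamma(1-\gamma^m)V=R-\gamma\epsilon$.

Set $v_{-1}\equiv V$ and $v_k=(T_{\pi_k})^mv_{k-1}+\epsilon_k$ for $k\ge0$. The step $k=0$ serves only to define $v_0$. We prove by induction that

$$v_k(x_{k+1})=V,\qquad v_k\ge V-\frac{\epsilon'}{1-\gamma^m}\ \text{ on }B_{k+1}.\tag{11}$$

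This holds for $k=-1$. Assume that it holds for $k-1$.

From $x_{k+1}$, the policy $\pi_k$ collects $R+\epsilon'$ and reaches $x_k$ in $n\le m$ steps. Hence $v_k(x_{k+1})=R+\epsilon'+\gamma^mV+\epsilon=V$.

From any state of $B_{k+1}$, it collects at least $R$ and is in $B_k$ after $m$ steps. Hence, on $B_{k+1}$,

$$v_k\ge R+\gamma^m\Big(V-\frac{\epsilon'}{1-\gamma^m}\Big)+\epsilon=V-\frac{\epsilon'}{1-\gamma^m}.$$

This proves (11). We now check $\pi_{k+1}$ against $v_k$ for $k\ge0$.

- At $x_{k+1}$, it takes action 2, whose value is $\gamma V$. Action 1 has value $c+\gamma v_k(x_{k+1}+1)=R+\epsilon'+\gamma^{m+1}V-\gamma\epsilon=\gamma V+\epsilon'$.
- At $x_k$, it takes action 1, whose value is at least $c+\gamma V-\gamma\epsilon'/(1-\gamma^m)\ge\gamma V$ by (11). Action 2 has value $\gamma(\gamma^mV-\epsilon)\le\gamma V$.
- At every other state, the two actions differ in value by exactly $\epsilon'$. ∎

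## F. Proof of Theorem 3

Let $\eta=2\epsilon+\epsilon'$, $g_k=v_*-T_{\pi_k}v_*\ge0$, and $y=\limsup_k\|g_k\|_\infty<\infty$. From (3), we have

$$e_k=\sum_{t<m}(\gamma P_k)^tg_k+M_ke_{k-1}-\epsilon_k,\tag{12}$$

$$g_{k+1}\le\gamma(P_*-P_{k+1})e_k+\epsilon'.\tag{13}$$

Fix $y'>y$, and let $\chi$ be the indicator of $\{\Delta\le y'\}$. For large $k$, the policy $\pi_k$ agrees with $\pi_*$ wherever $\chi=0$, and $g_k\le y'\chi$. The margin condition gives

$$P_a\chi\le\min\{1,(y'/\sigma)^\zeta\}\le y'/\sigma\qquad\text{for every }a.$$

Below, $o(1)$ denotes constants that tend to zero as $k\to\infty$.

**A first bound on $y$.** The relation for $b_k$ in Lemma 1 gives $b_k\le\eta/(1-\gamma^m)+o(1)$.

Consider the separation time of $\pi_k$ for large $k$. If $\tau<m$, then $Z_\tau<Z_{\tau-1}$, so $\chi(X_{\tau-1})=1$ almost surely. By (4),

$$\frac{D_k1(s)}{1-\gamma^m}=H\,\mathbb E_s\frac{\gamma^\tau-\gamma^m}{1-\gamma^m}\le H\,\mathbb E_s[\gamma^\tau\mathbf 1\{\tau<m\}]\le HA_k\chi(s).$$

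Since $A_k1\ge1$, we also have $-K_k\epsilon_{k-1}+A_k\epsilon'_k\le\eta A_k1$. Put $F=H\eta\big(1+(I-\gamma P_*)^{-1}\chi\big)$. By (4), $(I-K_k)F=\eta A_k1+H\eta A_k\chi$. The relation for $d_k$ in Lemma 1 therefore becomes

$$d_k-F\le K_k(d_{k-1}-F)+o(1).$$

As $K_k1\le\gamma$, we conclude that $d_k\le F+o(1)\le H\eta(2+Hy'/\sigma)+o(1)$.

We have $e_k\le d_k+\epsilon$, while (12) gives $e_k\ge-H\epsilon-o(1)$. Inserting both bounds in (13) and letting $y'\downarrow y$ gives

$$y\le3H\eta+\frac{H^2\eta}{\sigma}\,y.$$

Since $H^2\eta\le\sigma/16$, we obtain $y\le\frac{16}5H\eta\le\frac{\sigma}{5H}$. In particular,

$$H(y/\sigma)^\zeta\le1/5.\tag{14}$$

**A second bound on $y$.** Let $z=\limsup_k\max_a\|\gamma P_ae_k\|_\infty$, which is finite by the bounds above. Apply $\gamma P_a$ to (12), take upper limits, and let $y'\downarrow y$. This gives

$$z\le H(1-\gamma^m)\,y\,(y/\sigma)^\zeta+\gamma^mz+\gamma\epsilon.$$

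By (14), $z\le y/5+\gamma\epsilon/(1-\gamma^m)$. Then (13) gives $y\le2z+\epsilon'\le2y/5+y_0$, so $y\le\frac53y_0$.

**Bounding the loss.** For large $k$,

$$l_k=\sum_{t\ge0}(\gamma P_k)^tg_k\le y'\chi+\gamma H\,y'(y'/\sigma)^\zeta.$$

Letting $y'\downarrow y$ and using (14) gives $\limsup_k\|l_k\|_\infty\le\frac65y\le2y_0$. If $\rho$ has margin $(\sigma,\zeta)$, integrating the same inequality gives $\limsup_k\rho\,l_k\le Hy^{1+\zeta}/\sigma^\zeta\le H(2y_0)^{1+\zeta}/\sigma^\zeta$. ∎
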